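# SCALABLE NEAR-OPTIMAL k-TERM APPROXIMATION OF A SAMPLE MEAN OF ROUGH KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to approximate the mean of $n$ kernel functions on $\mathbb R^d$, in the reproducing kernel Hilbert space norm, by a linear combination of $k$ of them. For rough kernels, such as the Laplace kernel and Matérn kernels of order below one, we give a randomized algorithm that uses at most $k$ terms and comes within a factor polynomial in $\min\{d,\log n\}$ of the best $k$-term error. It takes $O(ndk^2)$ arithmetic operations, up to logarithmic factors in $n$ and in the numerical range of the input. No incoherence or separation is assumed, and the result extends to signed kernel expansions. A variant that is quadratic in $n$ replaces $\log n$ by $\log k$. In contrast, for Gaussian, Student and all other Matérn kernels, any factor polynomial in $n$ is NP-hard to achieve when $d$ is part of the input.

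***Index Terms***— sparse approximation, kernel methods, approximation algorithms, Laplace kernel

## 1. INTRODUCTION

Let $z_1,\dots,z_n$ be vectors in an inner product space, with mean $\bar z$. Cruz Cortés and Scott [1] asked for a scalable way to solve

$$\mathrm{OPT}_k:=\min_{\|\alpha\|_0\le k}\Big\|\bar z-\sum_i\alpha_iz_i\Big\|.\tag{1}$$

For radial kernel functions $z_i=K(\cdot,x_i)$, they bounded the error by an incoherence measure and approximately minimized that bound with a linear-time $k$-center algorithm.

Their bound does not compare the result with $\mathrm{OPT}_k$, and the gap can be large. Let $k\ge2$. Place $k$ sample points very far from everything else, and split the rest equally between two locations one bandwidth apart. The $k$-center algorithm misses one of these locations. Its error therefore stays bounded away from zero as $n$ grows, while $\mathrm{OPT}_k=O(k/n)$.

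We give an approximation algorithm for (1) itself, for rough kernels. It keeps to the budget $k$, has a multiplicative guarantee on every data set, and is nearly linear in $n$.

### 1.1. Motivation: Kernel Expansions on a Fixed Budget

A kernel mean represents a probability distribution, and its number of terms determines the cost of storing and evaluating it. The same holds for signed expansions such as support vector machines [3]. The reproducing kernel Hilbert space (RKHS) norm controls the error at every evaluation point.

The exact budget matters. An algorithm that needs even one extra term can meet budget $k$ only by competing with $\mathrm{OPT}_{k-1}$. For data in $k$ tight, distant clusters, $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ is arbitrarily large.

### 1.2. Related Work

General sparse approximation is NP-hard [4], and remains hard when both sparsity and error are relaxed [5]. Guarantees for pursuit algorithms depend on coherence or restricted eigenvalues [4, 6, 7], which degenerate when two sample points are close. Huszár and Duvenaud [8] applied this approach to kernel means and noted that the resulting guarantee is very weak.

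The closest earlier work is [1] and its sequel [2]. Coresets [9] and kernel quadrature [10, 11, 12] give bounds in terms of $k$, eigenvalues or entropy numbers. These can be rate-optimal, but they do not bound the ratio to $\mathrm{OPT}_k$ on an arbitrary sample. Beyond dimension one, we know of no earlier guarantee comparable to Theorem 1.

We also bound a transport cost by a kernel norm. Vayer and Gribonval [13] study such bounds under assumptions on the measures, and Ball [14] proved a related eigenvalue bound for separated points.

Several ingredients are borrowed: randomly shifted grids for transport costs [15], Kuhn's triangulation [16], the Mettu–Plaxton selection rule [17], the Frank–Wolfe method [18], random Fourier features [19] and Maurey's sampling argument [20]. The main new step is a convex relaxation that contains the optimum and can be rounded without extra terms.

## 2. SUBSET SELECTION WITH A MULTIPLICATIVE GUARANTEE

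Scale the data so that the bandwidth is one. We consider kernels

$$K(x,y)=\int_0^\infty e^{-t|x-y|^2}\,dP(t),\tag{2}$$

with $P$ a probability measure on $(0,\infty)$. Call $K$ *rough* if, for some $\beta\in(0,1)$, $P$ has a density on $[1,\infty)$ lying between two positive multiples of $t^{-1-\beta}$.

The Matérn kernel of order $\beta$ has density proportional to $t^{-1-\beta}e^{-1/(4t)}$, so it is rough when $\beta<1$. Order $1/2$ is the Laplace kernel $e^{-|x-y|}$.

Let $X=\{x_1,\dots,x_n\}$, with repeated points merged. We identify a signed measure $\xi$ on $X$ with the function $\sum_x\xi(x)K(\cdot,x)$, and write $\|\xi\|$ for its RKHS norm. The target is $\mu=\sum_iw_i\delta_{x_i}$, with arbitrary real weights. Then $\mathrm{OPT}_k$ is the minimum of $\|\mu-\nu\|$ over measures $\nu$ on $X$ with at most $k$ atoms.

We count operations on real numbers. Evaluating $K$, an elementary function or the $P$-mass of an interval has unit cost. So does sampling a uniform variable, a Gaussian, or $P$ restricted to an interval. Let $\varrho=\min\{1,\min_{i\ne j}|x_i-x_j|\}$. The notation $\tilde O$ hides powers of the logarithms of $n$, of $1/\varrho$, and of the ratio of the largest to the smallest nonzero $|w_i|$. Logarithms are base 2.

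**Theorem 1.** *Let $K$ be rough. There are an absolute constant $\kappa$, a constant $C$ depending only on $K$, and randomized algorithms with the following properties. For all $d$, $X$, $\mu$ and $1\le k<n$, they return a measure $\nu$ on $X$ with at most $k$ atoms such that, with probability at least $1-1/n$,*

*(a) $\|\mu-\nu\|\le C\min\{d,\log 2n\}^{\kappa}\,\mathrm{OPT}_k$, using $\tilde O(ndk^2)$ operations;*

*(b) $\|\mu-\nu\|\le C\min\{d,\log 2k\}^{\kappa}\,\mathrm{OPT}_k$, using $\tilde O(n^2dk^2)$ operations.*

In particular, the factor is constant in every fixed dimension. All proofs are deferred to Section 6.

## 3. THE ALGORITHM

Below, $C$ denotes constants that depend only on $K$, and $\xi(f)=\sum_x\xi(x)f(x)$.

### 3.1. Dipoles and Soft Grids

Add a formal point $\circ$, with $\delta_\circ=0$, at which all test functions vanish. Set $|x-\circ|=\infty$ and $\rho(x,y)=\min\{1,|x-y|\}^\beta$. Integrating $1-e^{-u}\le\min\{1,u\}$ in (2) gives

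$$\|\delta_x-\delta_y\|\le C\rho(x,y).\tag{3}$$

Call $\delta_x-\delta_y$ a *dipole*. A representation $\xi=\sum_j\lambda_j(\delta_{x_j}-\delta_{y_j})$ has *cost* $\sum_j|\lambda_j|\rho(x_j,y_j)$. Let $W_S(\xi)$ be the least cost using endpoints in $S\cup\{\circ\}$.

Let $G$ be an $m\times d$ standard Gaussian matrix. Let $L$ be the least integer with $2^{-L}\le\varrho/100$. Independently draw $U$ uniformly from $[0,1]$ and shifts $u_i$ uniformly from $[0,1]^m$. For $-1\le i\le L$ and $\theta\in[0,1)$, put

$$h_i=2^{-i-U},\qquad Q_i(x,\theta)=\lfloor Gx/h_i+u_i+\theta\mathbf 1\rfloor .$$

A value of $Q_i$ is a *cell* of size $h_i$. It contains $x$ if it equals $Q_i(x,\theta)$ for some $\theta$.

For $0\le i\le L$, an *edge* $e=(e^-,e^+)$ of *level* $h_e=h_i$ is a pair of cells of sizes $h_i$ and $2h_i$. Define

$$\psi_e(x)=\text{length of }\{\theta:Q_i(x,\theta)=e^-,\ Q_{i-1}(x,\theta)=e^+\}.$$

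We say that $e$ contains $x$ if $\psi_e(x)>0$. At each level these numbers sum to one. At most $2m+1$ of them are nonzero, and they are found by sorting fractional parts. The *coefficients* of a measure are $\xi_e=h_e^\beta\,\xi(\psi_e)$.

A pair $x,y$ is *good* if one of the points is $\circ$, or if

$$\|G(x-y)\|_\infty\ge|x-y|/2\quad\text{and}\quad\|G(x-y)\|_1\le2m|x-y|.$$

A good pair in a common cell of size $h$ satisfies $|x-y|<4h$.

The integers $\lfloor a+\theta\rfloor$ and $\lfloor b+\theta\rfloor$ differ on a set of length at most $|a-b|$. Hence

$$\sum_{h_e=h}|\psi_e(x)-\psi_e(y)|\le\frac{3\|G(x-y)\|_1}{h}\le\frac{6m|x-y|}{h},\tag{4}$$

where the second inequality is for good pairs. The left side is also at most 2. Summing geometric series gives, for good pairs,

$$\sum_eh_e^\beta|\psi_e(x)-\psi_e(y)|\le Cm\,\rho(x,y).\tag{5}$$

Suppose $\gamma$ assigns a point to each cell, with value $\circ$ on the coarsest cells and value $x$ on the finest cells containing $x$. Telescoping for each $\theta$ and integrating gives

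$$\delta_x=\sum_e\psi_e(x)\,\big(\delta_{\gamma(e^-)}-\delta_{\gamma(e^+)}\big).\tag{6}$$

Fix $Z\subseteq X$ with $|Z|\le N$, and take $m=\lceil C_0\min\{d,\log 2N\}\rceil$ for a large constant $C_0$. Say that $G$ is *good* if all pairs in $Z$ are good. An edge $e$ is *far* from $T\subseteq Z$ if none of its points in $Z$ is within $60h_e$ of $T$.

**Lemma 1.** *Let $G$ be good, let $T\subseteq Z$, and let $\nu$ have $s$ atoms, all in $Z$. There are a measure $\nu_T$ on $T$ and a set $\mathcal E$ of at most $Cm^2s$ edges, each far from $T$ and containing an atom of $\nu$, such that*
$$W_Z(\nu-\nu_T)\le C\sum_{e\in\mathcal E}|\nu_e|.$$

**Lemma 2.** *The matrix $G$ is good with probability at least $0.99$. Every fixed measure $\Delta$ on $Z$ satisfies $\mathbb E\sum_e\Delta_e^2\le Cm^2\|\Delta\|^2$.*

Taking $T=\varnothing$ and applying Cauchy–Schwarz, the two lemmas give the deterministic inequality

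$$W_Z(\Delta)\le Cm^2\sqrt N\,\|\Delta\|\le C'N\|\Delta\|.\tag{7}$$

These estimates take the place of an incoherence assumption.

### 3.2. Selection, Relaxation and Rounding

Write $a\lesssim b$ if $a\le Cm^{c}b$ for an absolute constant $c$.

Suppose $\mu$ is supported on a known set $Y\subseteq X$. Let $\nu^*$ be an unknown measure with support $O\subseteq X$, $|O|\le k$. We are given $\eta\ge\|\mu-\nu^*\|$ and a bound $N$ on the size of $Z=Y\cup O$.

The algorithm uses a list $\mathcal D$ of dipoles, chosen in one of two ways.

- In general, $\mathcal D$ consists of all good pairs in $X\cup\{\circ\}$.
- If $Y=X$, let $\gamma$ pick any point of $X$ in each nonempty cell, except that $\gamma=\circ$ on the coarsest cells. Take the $\tilde O(n)$ pairs $(\gamma(e^-),\gamma(e^+))$ for edges containing a point of $X$.

If $G$ is good, both lists consist of good pairs and have the following property.

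**(D)** Every dipole on $Z\cup\{\circ\}$ has a representation in $\mathcal D$ of cost $\lesssim\rho(x,y)$.

For the second list, this follows from (5) and (6), because $\rho(\gamma(e^-),\gamma(e^+))\le Ch_e^\beta$.

The algorithm first finds disjoint regions in most of which $\nu^*$ must have exactly one atom. Choosing a point in each region separately is not enough, because the errors may all point in one direction. A convex program coordinates the choices. A parameter $J$ balances the number of exceptional regions against the number of spare terms.

**Algorithm 1.** Set $E=C_1m\eta$ and $\Lambda=C_2m^{\kappa_2}$, with constants fixed in Section 6.3.

1. For $J=1,2,4,\dots$, call $e$ *$J$-heavy* if $|\mu_e|>E/\sqrt J$. Fix a point $x_e\in Y$ in each such edge. Scan the $J$-heavy edges by increasing level. Keep $e$ unless an edge $e'$ already kept has $|x_e-x_{e'}|\le24h_e$. Call the resulting set $F_J$.

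2. Take the least $J$ with $|F_{2J}|>k-2J+1$, and put $\tau=E/\sqrt J$. Choose $F\subseteq F_{2J}$ of size $\min\{|F_{2J}|,k-J+1\}$. For each $e\in F_J$, it must contain an edge $e'$ with $h_{e'}\le h_e$ and $|x_e-x_{e'}|\le24h_e$.

3. For $l\in F$, let $\phi_l(x)=(h_e^\beta\psi_e(x))_{h_e\le h_l}$. Choose $c_l\in Y\cap B(x_l,8h_l)$ to maximize $|\langle(\mu_e)_{h_e\le h_l},\phi_l(c)\rangle|/|\phi_l(c)|$. Put $T=\{c_l\}$.

   Let $f_l$ be the sum of the $\psi_e$ over edges of level $h_l$ containing $c_l$. Put $a_l=\mu(f_l)$ and $A_l=\max\{|a_l|,\tau h_l^{-\beta}\}$. Let $X_l$ consist of the points of $X\cap B(x_l,8h_l)$ that form good pairs with all of $T$.

4. Define $\|\xi\|_+^2=\|\xi\|^2+\sum_lh_l^{2\beta}\xi(f_l)^2$. Let $\mathcal V$ be the convex set of measures $v=\sum_la_l(p_l-\delta_{c_l})+\xi$, where each $p_l$ is a probability measure on $X_l$ and
$$\sum_lA_l^2\sum_xp_l(x)\rho(x,c_l)^2\le\Lambda^2E^2,\qquad \xi\text{ has cost at most }\Lambda\sqrt J\,E\text{ in }\mathcal D.\tag{8}$$
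Approximately minimize $\|\mu-v-\sigma\|_+$ over $v\in\mathcal V$ and all measures $\sigma=\sum_l(a_l+b_l)\delta_{c_l}$ on $T$.

5. Draw $\hat x_l\sim p_l$ independently. Put $\xi'=\xi+\sum_lb_l(\delta_{c_l}-\delta_{\hat x_l})$. Draw $\lfloor(J-1)/2\rfloor$ dipoles independently from this representation, with probabilities proportional to their costs.

6. Output the points $\hat x_l$ and the endpoints of the drawn dipoles, with least squares weights.

A run is abandoned if it keeps more than $4k$ edges in a scan, cannot carry out a step, or exceeds the time bound below. The output has at most $(k-J+1)+(J-1)=k$ atoms.

**Proposition 1.** *With probability at least $1/2$, the output satisfies $\|\mu-\nu\|\lesssim\eta$. Given $\mathcal D$, the algorithm takes $\tilde O((nd+|\mathcal D|)k^2)$ operations.*

## 4. SMOOTH KERNELS

Consider the following conditions on (2).

- **(S1)** $\int t^{q}\,dP<\infty$ for some $q>1$.
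- **(S2)** $P$ has a density on $[1,\infty)$ between two positive multiples of $t^{-2}$.

Gaussian kernels, Student kernels and Matérn kernels of order above one satisfy (S1). The Matérn kernel of order one satisfies (S2).

**Theorem 2.** *Fix a kernel satisfying (S1) or (S2), and fix $a>0$. Given $k$ and $n$ rational points, with the dimension part of the input, it is NP-hard to find at most $k$ of the points whose kernel functions approximate the sample mean within $n^a\,\mathrm{OPT}_k$.*

Theorems 1 and 2 together cover every Matérn order.

## 5. CONCLUSION

For rough kernels, problem (1) can be approximated without extra terms, in time nearly linear in $n$, within a factor polynomial in $\min\{d,\log n\}$. In the Matérn family, order one is where this ceases to be possible in high dimension. The result is theoretical, and we have not optimized $\kappa$. We leave open whether an absolute constant factor is achievable for Laplace kernel means in all dimensions.

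## 6. PROOFS

Write $\|\cdot\|_t$ for the norm of the kernel $e^{-t|x-y|^2}$, so that $\|\xi\|^2=\int\|\xi\|_t^2\,dP(t)$.

### 6.1. Proof of Lemma 1

Order the atoms of $\nu$ by farthest-first traversal [21]. Let $r(o)$ be the distance from the atom $o$ to the earlier atoms. For $o$ other than the first, every atom is within $r(o)$ of an atom earlier than $o$.

Call a cell of size $h$ *grounded* if it is coarsest, or if one of its points in $Z$ is within $60h$ of a point of $T$. Let $\gamma$ be $\circ$ in the first case and that point of $T$ in the second. In any other cell containing an atom, let $\gamma$ be its first atom.

The choice of $L$ makes (6) valid for every atom. Thus
$$\nu=\sum_e\nu(\psi_e)\big(\delta_{\gamma(e^-)}-\delta_{\gamma(e^+)}\big).$$

Edges with both ends grounded contribute a measure on $T$. Let $\mathcal E_0$ consist of the remaining edges that contain an atom and have $\gamma(e^-)\ne\gamma(e^+)$. These edges are far from $T$, and their dipoles have $\rho\le Ch_e^\beta$. Put $S=\operatorname{supp}\nu\cup T$ and $w=\min_{\nu_T}W_S(\nu-\nu_T)$. Then

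$$w\le C\sum_{e\in\mathcal E_0}|\nu_e|.\tag{9}$$

Call $e\in\mathcal E_0$ *thin* if $\psi_e\le2^{-m}$ at every atom. These functions vanish on $T$. So (4) gives, for $x,y\in S\cup\{\circ\}$,
$$\sum_{e\text{ thin}}h_e^\beta|\psi_e(x)-\psi_e(y)|\le6m\sum_hh^\beta\min\{2^{-m},|x-y|/h\}\le Cm2^{-(1-\beta)m}\rho(x,y).$$
Apply this to a representation attaining $w$. It yields $\sum_{\rm thin}|\nu_e|\le Cm2^{-(1-\beta)m}w$. For large $C_0$, the thin edges can therefore be removed from (9) at the price of doubling $C$. Let $\mathcal E$ be the set of edges that remain.

Charge each $e\in\mathcal E$ to its first atom $o$. Apart from the top level, there are two cases.

- *Exactly one end is grounded.* Then $60h_e<\operatorname{dist}(o,T)\le128h_e$. This allows at most two levels.
- *Neither end is grounded.* The two representatives are distinct, and neither comes after $o$. One therefore comes before $o$, so $r(o)<8h_e$. Some atom $x$ has $\psi_e(x)>2^{-m}$. It is within $r(o)$ of an atom earlier than $o$, where $\psi_e=0$. By (4), $h_e<6m2^mr(o)$. This allows $O(m)$ levels.

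At each level, $o$ lies in at most $2m+1$ edges. Hence $|\mathcal E|\le Cm^2s$. ∎

### 6.2. Proof of Lemma 2

A pair is good if $|G(x-y)|/|x-y|\in[\sqrt m/2,2\sqrt m]$. When $m\ge C_0\log 2N$, this holds for all pairs in $Z$ with probability $0.99$, by chi-square concentration and a union bound. When $m\ge C_0d$, use the fact that the singular values of $G$ lie within $\sqrt d+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [22].

For $u\in\mathbb R^{2m}$, let $\chi(u)$ be the length of $\{\theta\in[0,1):u+\theta\mathbf1\in[0,1)^{2m}\}$. Then $\int\chi^2\le\int\chi=1$. The functions $\psi_e$ of level $h=h_i$ are the integer translates of $\chi$, evaluated at $(Gx/h+u_i,\ Gx/(2h)+u_{i-1})$.

Fix $h$. By Plancherel's theorem, the average of $\sum_{h_e=h}\psi_e(x)\psi_e(y)$ over the shifts is
$$(2\pi)^{-2m}\int|\hat\chi(\omega_1,\omega_2)|^2\,e^{i(\omega_1+\omega_2/2)\cdot G(x-y)/h}\,d\omega .$$
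Averaging over $G$ turns each exponential into a Gaussian. The result is $\Psi(|x-y|/h)$, where
$$\Psi(r)=\int e^{-tr^2}d\Pi(t)$$
and $\Pi$ is a positive measure of mass at most one.

We need two estimates on $\Pi$. First, with $r=|x-y|/h$, (4) gives
$$\Psi(0)-\Psi(r)=\tfrac12\,\mathbb E\sum_{h_e=h}(\psi_e(x)-\psi_e(y))^2\le5m^2r^2 .$$
Letting $r\to0$ gives $\int t\,d\Pi\le5m^2$, and so $\int t^\beta d\Pi\le6m^2$.

Second, points in a common edge satisfy $\|G(x-y)\|_\infty<2h$. Hence, with $g$ standard normal,
$$\Pi([0,s])\le e^{16}\Psi(4/\sqrt s)\le e^{16}\Pr(|g|<\sqrt s/2)^m\le e^{16}(0.4\sqrt s)^m .$$

Put $D^2=\sum_e\Delta_e^2$. Averaging over $U$ and substituting $s=t/h^2$ gives
$$\mathbb ED^2\le C\int\!\!\int_0^1h^{2\beta}\|\Delta\|^2_{t/h^2}\frac{dh}h\,d\Pi(t)=\frac C2\int_0^\infty\|\Delta\|_s^2\,s^{-1-\beta}\int_{t\le s}t^\beta d\Pi(t)\,ds .$$
Use the first estimate and roughness for $s\ge1$, and the second estimate for $s<1$:

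$$\mathbb ED^2\le Cm^2\|\Delta\|^2+C\,(0.4)^m\int_0^1\|\Delta\|_s^2\,s^{m/2-1}ds .\tag{10}$$

Suppose $m\ge C_0d$. Comparing Gaussian spectral densities shows $\|\Delta\|_s^2\le(t/s)^{d/2}\|\Delta\|_t^2$ for $s\le t$. Averaging over $t\in[1,2]$ gives $\|\Delta\|_s^2\le C(2/s)^{d/2}\|\Delta\|^2$ for $s\le1$. The last term of (10) is then at most $C\|\Delta\|^2$.

Suppose instead that $m\ge C_0\log2N$. For $s\le1$ we have $\|\Delta\|_s\le2W_Z(\Delta)$. Lemma 1 with $T=\varnothing$ gives $W_Z(\Delta)^2\le Cm^2ND^2$ whenever $G$ is good. Thus $W_Z(\Delta)^2\le Cm^2N\,\mathbb ED^2$. For large $C_0$, the last term of (10) is at most $\frac12\mathbb ED^2$. This quantity is finite, so it can be absorbed. ∎

### 6.3. The Relaxation Contains the Optimum

Put $\Delta=\mu-\nu^*$. By Lemma 2 and Markov's inequality, we can fix $C_1\ge1$ so that, with probability at least $0.98$,

$$G\text{ is good}\quad\text{and}\quad\sum_e\Delta_e^2\le E^2.\tag{11}$$

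Assume (11) through Section 6.5.

**Lemma 3.** *Steps 1 and 2 succeed. For suitable $C_2$ and $\kappa_2$, we have $\nu^*=v+\sigma$ with $v\in\mathcal V$ and $\sigma$ on $T$. Moreover, $\|\Delta\|_+\lesssim E$.*

*Proof.* **Selection.** For any $J$, the balls $B(x_e,12h_e)$ with $e\in F_J$ are disjoint. A $J$-heavy edge containing no point of $O$ has $\Delta_e^2>E^2/J$, so there are fewer than $J$ such edges. Hence $|F_J|\le k+J-1$.

The chosen $J$ satisfies $|F_J|\le k-J+1$. This follows from the last bound if $J=1$, and from minimality otherwise. Thus $J\le k+1$, and no scan keeps more than $4k$ edges. Every $J$-heavy edge is $2J$-heavy, so the set $F$ exists. It satisfies $|F|\ge k-2J+2$.

For every $J$-heavy edge, $x_e$ is within $(24+24+8)h_e$ of $T$. Consequently,

$$|\mu_e|\le\tau\quad\text{for every edge far from }T.\tag{12}$$

**Exceptional atoms.** Put $B_l=B(x_l,12h_l)$. Call $l\in F$ *clean* if the edge $l$ contains a point $o_l\in O$ and $B_l$ contains no other point of $O$. Write
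$$\nu^*=\sum_{l\text{ clean}}\alpha_l\delta_{o_l}+\nu' .$$

At least $k-4J+3$ edges of $F$ contain a point of $O$. Pick one such point in each. At most $4J$ points of $O$ remain, and they spoil at most $4J$ balls. So $\nu'$ has at most $8J$ atoms.

Apply Lemma 1 to $\nu'$. An edge $e\in\mathcal E$ cannot contain a clean point $o_l$. If it did, it would also contain an atom outside $B_l$, forcing $h_e>2h_l$. Since $|o_l-c_l|\le12h_l$, it would then not be far from $T$. Therefore $\nu'_e=\mu_e-\Delta_e$ on $\mathcal E$, and (12) gives

$$W_Z(\nu'-\nu'_T)\le C\big(|\mathcal E|\tau+\sqrt{|\mathcal E|}\,E\big)\lesssim\sqrt J\,E.\tag{13}$$

**Local errors.** Call an edge *local to $l$* if its level is at most $h_l$ and it contains a point of $Z\cap B(x_l,8h_l)$. All its points in $Z$ then lie in $B_l$. Let $\varepsilon_l^2$ be the sum of $\Delta_e^2$ over these edges. Then
$$\sum_l\varepsilon_l^2\le E^2,\qquad h_l^\beta|\Delta(f_l)|\le\sqrt{2m+1}\,\varepsilon_l .$$
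This proves $\|\Delta\|_+\lesssim E$. Different functions $f_l$ use different edges, so (5) also gives

$$\sum_lh_l^\beta|f_l(x)-f_l(y)|\lesssim\rho(x,y)\quad\text{for good pairs}.\tag{14}$$

**Clean atoms.** Fix a clean $l$, and write $o=o_l$ and $\alpha=\alpha_l$. Let $\mu^{\rm loc}$ be the vector of coefficients $\mu_e$ on local edges. Then $|\mu^{\rm loc}-\alpha\phi_l(o)|=\varepsilon_l$. By Step 3, the point $c_l$ and some coefficient $a'$ minimize $|\mu^{\rm loc}-a'\phi_l(c)|$ over $c\in Y\cap B(x_l,8h_l)$ and $a'\in\mathbb R$.

We use the following observation twice. Let $x\in Z\cap B(x_l,8h_l)$ with $x\neq o$. Let $h$ be the largest level not exceeding $\min\{h_l,|x-o|/4\}$. Then $h\ge|x-o|/12$. The edges of level $h$ containing $o$ contain no point of $Z$ at distance $|x-o|$ or more from $o$. On these edges, $\phi_l(o)$ has norm at least $h^\beta/\sqrt{2m+1}\gtrsim\rho(x,o)$.

First let $x$ be a point of $Y$ nearest to $o$. It lies in $B(x_l,8h_l)$. If $x\ne o$, then $\mu^{\rm loc}$ vanishes on the edges just described. In either case, $|\alpha|\rho(x,o)\lesssim\varepsilon_l$. By (5), $|\mu^{\rm loc}-\alpha\phi_l(x)|\lesssim\varepsilon_l$. Minimality now gives $|a'\phi_l(c_l)-\alpha\phi_l(o)|\lesssim\varepsilon_l$.

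The observation with $x=c_l$ then yields
$$|\alpha|\rho(o,c_l)\lesssim\varepsilon_l .$$

Since $f_l(c_l)=1$, we have $a_l-\alpha=\Delta(f_l)+\alpha(f_l(o)-f_l(c_l))$. By (14), $h_l^\beta|a_l-\alpha|\lesssim\varepsilon_l$. The edge $l$ is $2J$-heavy, so $\tau/\sqrt2\le h_l^\beta|\alpha|+\varepsilon_l$. Hence $A_l\lesssim|\alpha|+\varepsilon_lh_l^{-\beta}$. Using $\rho(o,c_l)\le12h_l^\beta$, we obtain

$$A_l\,\rho(o,c_l)\lesssim\varepsilon_l,\qquad|a_l-\alpha|\,\rho(o,c_l)\lesssim\frac{\varepsilon_l^2}{h_l^\beta A_l}\le\frac{\varepsilon_l^2}\tau.\tag{15}$$

**The representation.** Take $p_l=\delta_{o_l}$ for clean $l$, and $p_l=\delta_{c_l}$ otherwise. Take
$$\xi=\nu'-\nu'_T+\sum_{l\text{ clean}}(\alpha_l-a_l)(\delta_{o_l}-\delta_{c_l}).$$
Then $\nu^*-v$ is supported on $T$. By (13), (15), (D) and the identity $E^2/\tau=\sqrt JE$, both constraints in (8) hold for some $\Lambda\lesssim1$. None of these estimates depends on $\Lambda$, so this fixes $C_2$ and $\kappa_2$. ∎

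### 6.4. Solving the Relaxation

**Lemma 4.** *With probability at least $0.99$, Step 4 can find $v,\sigma$ with $\|\mu-v-\sigma\|_+\lesssim E$ in $\tilde O((nd+|\mathcal D|)k^2)$ operations.*

*Proof.* **Estimating correlations.** Split $(0,\infty)$ into the bands $I_0=(0,1]$, $I_j=(4^{j-1},4^j]$ for $1\le j\le L$, and $I_{L+1}=(4^L,\infty)$. Their masses satisfy $P_j\le C4^{-j\beta}$. In each band of positive mass, independently draw $\omega_j=\sqrt{2t}\,g$, where $t$ follows $P$ conditioned on $I_j$ and $g\sim N(0,I_d)$.

For a measure $R$ on $X$, put $\hat R(\omega)=\sum_xR(x)e^{i\omega\cdot x}$. Then $\sum_jP_j\mathbb E|\hat R(\omega_j)|^2=\|R\|^2$. An unbiased estimate of $\langle R,\delta_x-\delta_y\rangle$ is
$$\sum_jP_j\operatorname{Re}\big[\hat R(\omega_j)(e^{-i\omega_j\cdot x}-e^{-i\omega_j\cdot y})\big].$$

Let $\Gamma=1+\max_{x\ne y\in X}|g\cdot(x-y)|/|x-y|$. For $j\le L$,
$$|e^{i\omega_j\cdot x}-e^{i\omega_j\cdot y}|\le2\Gamma\min\{1,2^j|x-y|\}\le2\Gamma\,2^{j\beta}\rho(x,y).$$
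Together with (7) for $Z=X$, this gives $P_j|\hat R(\omega_j)|^2\le C\Gamma^2n^2\|R\|^2$.

Split the expectation according to whether $\Gamma^2$ exceeds a large multiple of $\log2n$. The Gaussian tail bound gives
$$P_j\,\mathbb E\big[|\hat R(\omega_j)|^2\Gamma^2\big]\le C\log(2n)\|R\|^2 .$$
In the last band, bound the difference of exponentials by 2. By independence, the variance of the estimate is at most
$$C\log(2n)\|R\|^2\sum_jP_j\min\{1,4^j|x-y|^2\}\le C\log(2n)\|R\|^2\rho(x,y)^2 .$$

Let $\mathcal D'$ be $\mathcal D$ together with the at most $n$ pairs $(x,c_l)$, $x\in X_l$. Each $v\in\mathcal V$ comes with a representation in $\mathcal D'$. By (8), Cauchy–Schwarz, (3) and (14), both its cost and $\|v\|_+$ are at most some $M$ with $E\le M\lesssim\sqrt kE$.

A median of means of $\tilde O(k)$ copies therefore estimates every correlation in $\mathcal D'$ within $(E/M)\|R\|\rho(x,y)$. The failure probability can be made small enough for a union bound over all iterations below. Each copy costs $\tilde O(nd+|\mathcal D|)$. The additional terms in $\langle\cdot,\cdot\rangle_+$ are computed exactly.

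**Iteration.** Start with $v_0=0$. Given $v_i$, compute the optimal $\sigma_i$ by least squares. This costs $O(nk)$ after $\tilde O(ndk^2)$ preprocessing. Put $R_i=\mu-v_i-\sigma_i$ and $q_i=\|R_i\|_+$.

Choose $\tilde v\in\mathcal V$ to maximize the estimate of $\langle R_i,\tilde v\rangle_+$. For $\xi$, this means spending the whole budget on one dipole. For the $p_l$, it is a linear multiple-choice knapsack problem, solvable in $O(n)$ time [23]. Set
$$v_{i+1}=v_i+\lambda(\tilde v-v_i),\qquad\lambda=E^2/M^2.$$

The residual $R_i$ is orthogonal to all measures on $T$. Comparing $\tilde v$ with the element of $\mathcal V$ from Lemma 3 gives
$$\langle R_i,\tilde v-v_i\rangle_+\ge q_i^2-q_i\|\Delta\|_+-2Eq_i .$$
If $q_i\ge q_*:=2\|\Delta\|_++4E$, it follows that
$$q_{i+1}^2\le q_i^2-\lambda q_i^2+4\lambda^2M^2\le(1-\lambda/2)q_i^2 .$$
In all cases, $q_{i+1}\le q_i+2\lambda M\le q_i+2E$. Since $q_0\le\|\Delta\|_++M$, after $\tilde O(k)$ iterations we have $q_i\le q_*+2E\lesssim E$. ∎

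### 6.5. Proof of Proposition 1

Condition on the success of Lemma 4, and put $R=\mu-v-\sigma$. Replacing each $p_l$ by $\delta_{\hat x_l}$ turns $v+\sigma$ into
$$\hat\nu=\sum_l(a_l+b_l)\delta_{\hat x_l}+\xi'.$$
The replacements are independent and unbiased. By (3) and (8), $\mathbb E\|\hat\nu-v-\sigma\|^2\lesssim E^2$.

Next we bound the cost of $\xi'$. The definition of $X_{l'}$ makes $f_l$ vanish on it for $l'\ne l$. Evaluating $R$ at $f_l$ gives
$$b_l=-R(f_l)-a_l\big(p_l(f_l)-1\big)-\xi(f_l).$$
Let $g_l$ be $h_l^\beta$ times the sum of the absolute values of the first two terms. Then $\sum_lg_l^2\lesssim E^2$, by $\|R\|_+\lesssim E$, (14) and (8).

We also have $h_l^{-\beta}\rho(\hat x_l,c_l)\le\min\{16,\,A_l\rho(\hat x_l,c_l)/\tau\}$. Therefore
$$\mathbb E\sum_l|b_l|\rho(\hat x_l,c_l)\le\frac1\tau\,\mathbb E\sum_lg_lA_l\rho(\hat x_l,c_l)+16\sum_lh_l^\beta|\xi(f_l)|\lesssim\sqrt J\,E .$$
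The last step uses Cauchy–Schwarz, (8) and (14). So the cost $w$ of $\xi'$ satisfies $\mathbb Ew\lesssim\sqrt JE$.

Give a sampled dipole the sign of its coefficient and the weight $w/\rho$. This is an unbiased estimate of $\xi'$ with norm at most $Cw$. For $J\ge4$, the average of the samples is within $Cw/\sqrt J$ of $\xi'$ in expectation. For $J\le2$, the zero measure satisfies the same bound.

Substituting this approximation for $\xi'$ in $\hat\nu$ gives a measure on the output points with expected error $\lesssim E\lesssim\eta$. Least squares does at least as well. Markov's inequality completes the error bound.

Steps 1–3, 5 and 6 cost $\tilde O(ndk+k^3+|\mathcal D|)$, so Lemma 4 gives the running time. ∎

### 6.6. Proof of Theorem 1

If $\mu$ has at most $k$ atoms, return it. Otherwise, let $\nu^*$ be optimal. The measure $\mu-\nu^*$ retains an atom of $\mu$. Writing $w_{\min}$ for the smallest nonzero $|w_i|$, (7) gives
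$$w_{\min}\varrho/(Cn)\le\mathrm{OPT}_k\le\sum_i|w_i|.$$
A list of $\tilde O(1)$ powers of two therefore contains some $\eta\in[3\,\mathrm{OPT}_k,6\,\mathrm{OPT}_k]$.

Run Algorithm 1 $O(\log n)$ times for each value in this list, and keep the best output. As in [1], outputs are compared through $\|\nu\|^2-2\langle\mu,\nu\rangle$, which costs $O(ndk)$. Taking $Y=X$, $N=n$ and the short list $\mathcal D$ proves (a).

For (b), suppose we have $\nu_1$ with at most $k$ atoms and error at most $A\cdot\mathrm{OPT}_k$, for a known $A\ge2$. By (7) applied to its support, $\nu^*-\nu_1$ has cost at most $CkA\cdot\mathrm{OPT}_k$.

Start from the support of $\nu_1$. Repeatedly compute the least squares residual $R$, and add the pair in $X\cup\{\circ\}$ that maximizes $\langle R,\delta_x-\delta_y\rangle/\rho(x,y)$. While $\|R\|\ge2\,\mathrm{OPT}_k$,
$$\langle R,\nu^*-\nu_1\rangle\ge\|R\|^2-\|R\|\,\mathrm{OPT}_k\ge2\,\mathrm{OPT}_k^2 .$$
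By (3), each step lowers $\|R\|^2$ by at least $\mathrm{OPT}_k^2/(Ck^2A^2)$. We thus obtain $\mu'$ with $O(k^2A^4)$ atoms and $\|\mu-\mu'\|\le2\,\mathrm{OPT}_k$.

Now $\|\mu'-\nu^*\|\le3\,\mathrm{OPT}_k$. Apply Proposition 1 to $\mu'$, with $Y=\operatorname{supp}\mu'$, $N=O(k^2A^4)$ and the list of all good pairs. Use the same guesses and repetitions, and compare outputs against $\mu$. The resulting factor is at most $A'=C(\log 2kA)^\kappa$.

Begin with the factor from (a), and repeat while $A'\le A/2$. After $\tilde O(1)$ rounds we have $A\le2C(\log2kA)^\kappa$, which implies $A\le C'(\log2k)^\kappa$. The bound $Cd^\kappa$ from (a) is retained. Each round costs $\tilde O(n^2dk^2)$. ∎

### 6.7. Proof of Theorem 2

As in [4], we reduce from Exact Cover by 3-Sets. Let $b_1,\dots,b_p\in\{0,1\}^{3k}$ be the indicator vectors of distinct triples, with $p\ge k$. In $\mathbb R^{3k}\times\mathbb R^{2p}$, take the $n=3p$ points
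$$(kb_i,\,0)\quad(i\le p),\qquad\big(v,\ H(e_j-\mathbf 1/(2p))\big)\quad(j\le2p).$$
Here $v=(3p\mathbf1-k\sum_ib_i)/(2p)$ and $H=\lceil2p|v|\rceil+1$. The mean of the points is $z=(\mathbf1,0)$. Their norms are at most some $r=n^{O(1)}$, with $r\geq1$.

Suppose a linear combination of at most $k$ points is at distance less than $1/2$ from $z$. Let $s$ be its total coefficient on points of the second kind. Some index $j$ is unused, and that coordinate equals $-Hs/(2p)$. Hence $|s||v|<1/2$. A combination of the chosen $b_i$ is then at distance less than 1 from $\mathbf1$. These at most $k$ triples cover all $3k$ elements, so they form an exact cover.

Scale all points by $\epsilon\le1/r$, and let $\mu$ be their empirical measure.

Suppose an exact cover exists, and let $\nu^*$ be uniform on its $k$ points. The measure $\mu-\nu^*$ has zero mass and zero first moment. The constant and linear terms in $e^{-u}=1-u+O(u^2)$ therefore cancel, giving
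$$\|\mu-\nu^*\|_t^2\le32\min\{1,t\epsilon^2r^2\}^2 .$$
Under (S1), where we may assume $q\le2$, this yields $\mathrm{OPT}_k^2\le C(\epsilon r)^{2q}$. Under (S2), it yields $\mathrm{OPT}_k^2\le C\epsilon^2r^2$.

Now let $\nu$ have arbitrary weights on at most $k$ points that do not form an exact cover. Every term of
$$e^{-t|x-y|^2}=e^{-t|x|^2}e^{-t|y|^2}\sum_{j\ge0}(2t\,x\cdot y)^j/j!$$
is positive semidefinite. Keeping only $j=1$ gives, in unscaled coordinates,
$$\|\mu-\nu\|_t^2\ge2t\epsilon^2\Big|\sum_x(\mu-\nu)(x)\,e^{-t\epsilon^2|x|^2}x\Big|^2 .$$
The contribution of $\nu$ lies in the span of its points, so it is at distance at least $1/2$ from $z$. The contribution of $\mu$ is within $t\epsilon^2r^3$ of $z$. With $t_0=1/(4\epsilon^2r^3)$, it follows that
$$\|\mu-\nu\|^2\ge\frac{\epsilon^2}8\int_0^{t_0}t\,dP(t).$$
For large $t_0$, this is $\Omega(\epsilon^2)$ under (S1) and $\Omega(\epsilon^2\log t_0)$ under (S2).

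Take $\epsilon=2^{-n^b}$ for a large integer constant $b$. The instance has polynomial bit length, and in both cases the lower bound exceeds $n^{2a}\,\mathrm{OPT}_k^2$. So whenever an exact cover exists, every $n^a$-approximate solution exhibits one. ∎
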